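# Existence of the Cone Mappings of a Noninterior Path following Algorithm on Smooth Feasible Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noninterior path following algorithm of Su, Zha, and Xu for multiobjective programming needs auxiliary mappings that attach an escaping curve to each boundary point of the feasible set. We ask when these mappings exist in the given variables, reading their coercivity assumption as locally uniform. With equality constraints, the full set of published hypotheses is contradictory. For a compact set $\Omega\subset R^n$, $n\ge2$, described by one regular smooth inequality, the coercivity and cone assumptions can be met if and only if the complement of $\Omega$ in the sphere $S^n$ is contractible. The remaining assumption, positive independence, imposes a linking condition on the normal rays. The two conditions are necessary in every dimension and jointly sufficient when $n\ne3,4$. Positive independence excludes some smooth balls in every dimension, but it can be deleted from the convergence theorem for these domains. For an infeasible initial point, the shifted sets must also be compact and regular, and the linking condition concerns both ends of the shift.

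## 1. Introduction

Throughout, inequalities between vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $S^n=R^n\cup\{\infty\}$. Smooth means $C^\infty$. We study the multiobjective program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1}$$

where $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^l$ are of class $C^3$. Its feasible set is denoted by $\Omega$. A point $x\in\Omega$ is a Karush-Kuhn-Tucker (KKT) point if

$$\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v=0,\qquad u^Tg(x)=0\tag{2}$$

for some $v$, some $u\ge0$, and some nonzero $\lambda\ge0$.

Lin et al. [2] developed the combined homotopy interior point method for convex programs. Feng et al. [3] treated nonconvex sets under the normal cone condition, which says that no outward normal ray returns to the set. Song and Yao [4] carried this over to (1). The normals were replaced by other directions in the quasi-normal cone conditions of [5, 7], and by curves in the pseudo cone condition of [6]. Recently, Ogunleye et al. [8] required only that the normal cones miss the chosen initial point.

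Su, Zha, and Xu [1] combined curved cones, given by mappings $\xi_i(x,u_i)$ and $\eta_j(x,v_j)$, with a shift of the constraints that permits infeasible initial points. They assume that suitable mappings exist, and they name more general nonconvex sets as a goal for future work. To our knowledge, none of these papers determines which sets admit such mappings.

We study this question without changing the variables. We first show that the hypotheses of [1] force $l=0$. For one regular smooth inequality, we then find two obstructions.

The first is topological: the exterior of the feasible set in $S^n$ must be contractible. The feasible set itself need not be simply connected, and its own contractibility is not enough. The second is geometric: outward normal rays that return to the set may be linked with inward normal rays that return to it. We prove that there is no other obstruction when $n=2$ or $n\ge5$. Dimensions three and four remain open for this converse.

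For $n\ge5$ the proof adapts the method of Hatcher and Quinn [9] for removing intersections along a bordism. The additional difficulty is that each curve must avoid its own ray, so all modifications have to preserve the base point. The topological example in Section 3 is due to Newman [10].

Section 2 contains the criteria and a convergence theorem that needs only the first of them. Section 3 gives examples, and Section 4 concludes.

## 2. Theoretical Analysis of the Cone Mappings

Fix $x^{(0)}\in R^n$. The rule in [1] produces a vector $b\ge0$ with $g(x^{(0)})<b$, and $b=0$ when $g(x^{(0)})<0$. For $0\le\mu\le1$, let

$$\Omega(\mu)=\{x:g(x)\le\mu b,\ h(x)=\mu h(x^{(0)})\}.$$

Let $\Omega^0(\mu)$ be the subset on which all inequalities are strict, and let $I(x,\mu)$ be the active index set. Thus $\Omega(0)=\Omega$.

Let $\xi_i,\eta_j:R^n\times R\to R^n$ be continuous, and put $\eta(x,v)=\sum_j\eta_j(x,v_j)$. For $x\in\Omega(\mu)$, multipliers $y_i,u_i\ge0$ $(i\in I(x,\mu))$, and $z,v\in R^l$, write

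$$T(x';y,z,u,v)=\sum_{i\in I(x,\mu)}\bigl(y_i\nabla g_i(x')+\xi_i(x',u_i)\bigr)+\nabla h(x')z+\eta(x',v).$$

The convergence theorem of [1] uses the following assumptions.

$(C_1)$ Each $\Omega^0(\mu)$ is nonempty and each $\Omega(\mu)$ is bounded.

$(C_2)$ $\xi_i(\cdot,0)=\eta_j(\cdot,0)=0$, and $\|T(x';y,z,u,v)\|\to\infty$ as $x'\to x$ and $\|(y,z,u,v)\|\to\infty$.

$(C_3)$ $T(x;y,z,u,v)=0$ only if all multipliers vanish.

$(C_4)$ For $\mu=0,1$, the point $x+\sum_{i\in I(x,\mu)}\xi_i(x,u_i)+\eta(x,v)$ lies in $\Omega(\mu)$ only if it equals $x$.

$(C_5)$ $\eta$ is $C^1$, and $\nabla h(x)^T\nabla_v\eta(x,0)$ is nonsingular on $\Omega$.

**Remark 1.** In [1], $(C_2)$ is printed with $x'=x$, but it is applied along convergent sequences of points. We have stated it in the form in which it is used. A nonsingularity assumption containing $(C_5)$ is introduced inside the proof of [1, Theorem 6]. It is empty when $l=0$.

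**Proposition 2.** *If $(C_1)$–$(C_5)$ hold, then $l=0$.*

*Proof.* Suppose that $l\ge1$, and fix $v^*\ne0$ and $a\in\Omega^0(0)$. By $(C_3)$, $\nabla h$ has rank $l$ on $\Omega$, so $\Omega^0(0)\times R^l$ is an $n$-manifold. On this manifold put $u_i=\beta/|g_i(x)|$, with $0<\beta\le1$, and for $0\le\tau\le1$ define

$$G_\tau(x,v)=(1-\tau)(x-a)+\sum_{i=1}^m\bigl[\xi_i(x,(1-\tau)u_i)+\tau u_i\nabla g_i(x)\bigr]+\tau\nabla h(x)v+\eta(x,(1-\tau)v+\tau v^*).$$

Along a sequence of zeros with $x$ convergent, the $u_i$ that are inactive at the limit stay bounded. By $(C_2)$, so do the other $u_i$ and $v$. Hence $(u,v)$ is bounded at all zeros, uniformly in $\tau$ and $\beta$. For fixed $\beta$ the zero set is compact, and the mod 2 degree of $G_\tau$ at $0$ is independent of $\tau$.

As $\beta\to0$, the zeros of $G_0$ tend to $(a,0)$, by $(C_4)$ and $(C_3)$. Near that point, $G_0$ converges uniformly to $x-a+\eta(x,v)$, which is a local diffeomorphism by $(C_5)$. The degree is therefore one for small $\beta$, and $G_1$ has a zero. Letting $\beta\to0$ gives $T(x;y,z,0,v^*)=0$ at some $x\in\Omega$, contrary to $(C_3)$. $\square$

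The proposition applies to all four examples of [1], each of which has $l=1$. It concerns their hypotheses, not the computations reported for them.

From now on $l=0$, $m=1$, and $n\ge2$, and we assume the following.

$(R)$ The function $g$ is smooth, $\Omega\ne\emptyset$, $\Omega(1)$ is compact, and $\nabla g\ne0$ on $\{0\le g\le b\}$.

Apart from smoothness, $(R)$ follows from $(C_1)$ and $(C_2)$. Conversely, it implies $(C_1)$.

We first work with a single compact smooth domain $D\subset R^n$, with boundary $\Sigma$ and outward unit normal $\nu$. The inward ray at $x\in\Sigma$ is $L_x=\{x-y\nu(x):y\ge0\}$. For a continuous $\xi:\Sigma\times[0,\infty)\to R^n$ with $\xi(x,0)=0$, assumptions $(C_2)$, $(C_3)$, and $(C_4)$ give, respectively,

$$\|y\nu(x)+\xi(x,u)\|\to\infty\quad\text{uniformly in }x\text{ as }y+u\to\infty\quad(y,u\ge0),\tag{3}$$

$$x+\xi(x,u)\notin L_x\quad(u>0),\tag{4}$$

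$$x+\xi(x,u)\notin D\setminus\{x\}.\tag{5}$$

Put

$$X=\{(x,q)\in\Sigma\times D:q\ne x\},\qquad A=\{(x,q)\in X:q\in L_x\}.$$

We call $D$ **unlinked** if there is a homotopy $\Theta:X\times[0,1]\to R^n\setminus\{0\}$ from $x-q$ to $\nu(x)$ whose values on $A\times[0,1]$ are never negative multiples of $\nu(x)$.

The vector $x-q$ is a negative multiple of $\nu(x)$ exactly when the outward ray at $x$ returns to $D$ at $q$. Under the normal cone condition this never happens, and the linear homotopy will do. In general, the definition asks that these outward returns can be removed without crossing the set $A$ of points on inward rays.

Besides transversality and Whitney's embedding theorem [11], we use the following classical facts.

**Lemma 3** (see [11–13]).

(a) *Maps from a closed connected oriented $(n-1)$-manifold to $S^{n-1}$ are classified by degree. The degree of $\nu$ is the Euler characteristic $\chi(D)$.*

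(b) *If $(Y,Y_0)$ is a CW pair with $H_*(Y,Y_0;\mathbb Z)=0$, every map $Y_0\to S^{n-1}$ extends over $Y$.*

(c) *Let $S$ be closed in a metric space $P$. A map $S\to R^n\setminus\{0\}$ extends over $P$ if it is homotopic to a map that does.*

(d) *A compact set $\Gamma\subset S^2$ avoiding $a_1,a_2\in\mathbb C$ does not separate them if $(a_1-q)/(a_2-q)$ has a continuous argument on $\Gamma$.*

**Lemma 4.** *If $\xi$ satisfies (3) and (5), then $S^n\setminus D$ is contractible. If it also satisfies (4), then $D$ is unlinked.*

*Proof.* Let $C=S^n\setminus\operatorname{int}D$. The curves $x+\xi(x,u)$ stay in $C$ and tend uniformly to $\infty$. Hence the inclusion $\Sigma\to C$ is null-homotopic. The Mayer–Vietoris sequence of $S^n=D\cup C$ shows that this inclusion is onto in reduced homology in degrees below $n$. The higher homology of $C$ vanishes because each component has boundary. So $C$ is acyclic.

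Lift the null-homotopy to the universal cover $\widetilde C$. It gives a copy of $\Sigma$ in $\partial\widetilde C$ that is null-homologous mod 2 in $\widetilde C$. A nonempty compact union of boundary components of a connected manifold has this property only if it is the whole boundary. Thus the cover has one sheet. By the Hurewicz and Whitehead theorems, $C$ and its interior are contractible.

Now assume (4). By (5), $x-q+\xi(x,u)\ne0$ on $X$. On $A$ this vector equals $y\nu(x)+\xi(x,u)$ with $y>0$, so it is not a negative multiple of $\nu(x)$. By (3), for a large fixed $u$ it is not a nonpositive multiple of $\nu(x)$ at any point of $X$. Follow $u$ from $0$ to this value, and then move linearly to $\nu(x)$. This gives $\Theta$. $\square$

Fix $\varepsilon>0$ so small that $x+t\nu(x)\notin D$ and $x-t\nu(x)\in\operatorname{int}D$ for $0<t\le\varepsilon$. Call a smooth $\xi$ **standard** if

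- $x+\xi(x,u)\notin D$ for $u>0$, and
- $\xi(x,u)=u\nu(x)$ for $u\le\varepsilon$ and for $u\ge R$, where $R>\operatorname{diam}D$ may depend on $\xi$.

A standard mapping satisfies (3) and (5). The conditions that $x+\xi$ avoid $D$, or $D\cup L_x$, are open on $\Sigma\times[\varepsilon,R]$. We may therefore construct mappings continuously and smooth them afterwards.

**Lemma 5.** *If $S^n\setminus D$ is contractible, then $D$ is acyclic, $R^n\setminus D$ is homotopy equivalent to $S^{n-1}$, and a standard mapping exists.*

*Proof.* Alexander duality shows that $D$ is acyclic. Hence $\chi(D)=1$, and $\Sigma$ is connected by Mayer–Vietoris. The inclusion of a large sphere in $R^n\setminus D$ is a homology isomorphism. For $n\ge3$, both spaces are simply connected, so it is a homotopy equivalence. For $n=2$, the same conclusion holds because $D$ is a disc.

Maps $\Sigma\to R^n\setminus D$ are therefore classified by their winding number about an interior point of $D$. The map $x+\varepsilon\nu(x)$ has winding number one. For $R>\operatorname{diam}D$, the map $x+R\nu(x)$ has winding number $\deg\nu=1$. A homotopy between them defines $x+\xi(x,u)$ for $\varepsilon\le u\le R$. $\square$

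We next arrange (4), beginning with the plane.

**Lemma 6.** *Let $n=2$. If $S^2\setminus D$ is contractible and $D$ is unlinked, some standard mapping satisfies (4).*

*Proof.* Identify $R^2$ with $\mathbb C$. Fix $x\in\Sigma$, and put

$$a_1=x+\varepsilon\nu(x),\qquad a_2=x+R\nu(x),\qquad\Gamma_x=D\cup L_x\cup\{\infty\}.$$

Lift the argument of $\Theta/\nu(x)$, starting from the end at which this quotient is $1$. On $L_x$ the lift stays in $(-\pi,\pi)$. We obtain a continuous argument of $(x-q)/\nu(x)$ on $D\setminus\{x\}$ that vanishes on $L_x$.

Moving the first point from $x$ to $a_1$ along the normal gives such an argument for $(a_1-q)/\nu(x)$. It extends over $q=x$, since $D$ is a disc. The quotient $(a_2-q)/\nu(x)$ has positive real part on $D$. Thus $(a_1-q)/(a_2-q)$ has a continuous argument on $D$ that vanishes on $D\cap L_x$. Extend it by zero to $\Gamma_x$.

By Lemma 3(d), $a_1$ and $a_2$ are joined by a path in $S^2\setminus\Gamma_x$. Since $\Gamma_x$ is connected, the components of its complement are simply connected. Any two such paths are therefore homotopic with fixed ends.

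Paths and homotopies have compact images, so they persist for nearby $x$ after a small correction of their ends. Divide the circle $\Sigma$ into finitely many arcs, each carrying a continuous family of paths. Near each division point, use a homotopy to pass from one family to the next. This defines $\xi$ on $\Sigma\times[\varepsilon,R]$. $\square$

For a standard $\xi$, put

$$M=\Sigma\times(\varepsilon,R),\qquad Z=\{(x,u)\in M:x+\xi(x,u)\in L_x\}.$$

The set $Z$ is compact, and (4) says that it is empty. Let $\mathcal T$ be the bundle over $M$ with fibre $\nu(x)^\perp$, and let $\xi^\top$ be the component of $\xi$ in $\mathcal T$. After a small perturbation, $\xi^\top$ is transversal to zero along $Z$, and $Z$ is a closed $1$-manifold.

**Lemma 7.** *Let $n\ge5$. Suppose that $S^n\setminus D$ is contractible and $D$ is unlinked. Then there is a standard $\xi$, transversal as above, together with:*

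(i) *a compact embedded surface $K\subset M$ with $\partial K=Z$;*

(ii) *a smooth function $\sigma>0$ on $K$ such that $x-\sigma\nu(x)\notin D$ on $K$ and $\xi=-\sigma\nu$ on $Z$;*

(iii) *a bundle isomorphism $\psi:R\oplus N\to\mathcal T|_K$ that agrees along $Z$ with the derivative of $\xi^\top$.*

*Here $N$ is the normal bundle of $K$, and along $Z$ the summand $R$ is the outward normal of $Z$ in $K$.*

*Proof.* **Step 1.** Take $\xi$ from Lemma 5. For $(x,q)\in X$, form the following loop:

- follow $\Theta$ backwards, from $\nu(x)$ to $x-q$;
- follow $x-q+\xi(x,u)$ for $0\le u\le R$;
- return linearly to $\nu(x)$.

After normalization, these form a family $\Lambda$ of loops in $S^{n-1}$ based at $\nu(x)$.

Let $\ell(x,\cdot)$ be any family of such loops parametrized by $\Sigma$. We may insert the curve $x+R\ell(x,\cdot)$ at time $u=R$, since it lies outside $D$. After enlarging $R$ and smoothing, we again have a standard mapping. Up to homotopy, the insertion multiplies $\Lambda$ by $\ell$. Choose $\ell$ inverse to the restriction of $\Lambda$ to

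$$X_0=\{(x,x-\varepsilon\nu(x)):x\in\Sigma\}.$$

Then $\Lambda$ is null-homotopic over $X_0$, with base points fixed.

The interior of the manifold $X$ is $\Sigma\times\operatorname{int}D$, and $D$ is acyclic. So the projection $X\to\Sigma$ is a homology isomorphism, and $H_*(X,X_0;\mathbb Z)=0$. Apply Lemma 3(b) to the product of $(X,X_0)$ with the pair formed by a square and its boundary. It follows that $\Lambda$ is null-homotopic over $X$. This remains true after the small perturbation that makes $\xi$ transversal.

Set $F(x,y,u)=y\nu(x)+\xi(x,u)$. Over $A$, the part of $\Lambda$ coming from $\Theta$ avoids $-\nu(x)$ and so contracts canonically. Consequently, the loops

$$u\longmapsto F(x,y,u)/\|F(x,y,u)\|,\qquad\varepsilon\le u\le R,\tag{6}$$

form a null-homotopic family over $\{(x,y):y\ge\varepsilon,\ x-y\nu(x)\in D\}$.

**Step 2.** Choose $Y$ larger than $\operatorname{diam}D$ and than $\|\xi\|$ on $\Sigma\times[0,R]$. In $P=\Sigma\times[\varepsilon,Y]\times[\varepsilon,R]$, consider the closed set

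$$S=\{x-y\nu(x)\in D\}\cup\{y=Y\}\cup\{u=\varepsilon\}\cup\{u=R\}.$$

The map $F$ has no zero on $S$, and $F|_S$ is homotopic to $\nu$ in $R^n\setminus\{0\}$. Indeed, on the first part we use the contraction of (6). On the second part, which is disjoint from the first, $F\cdot\nu>0$. On the last two parts, $F$ is a positive multiple of $\nu$, and the normalized homotopies are stationary.

By Lemma 3(c), $F|_S$ has a nowhere zero extension $F_1$ to $P$. Interpolating with $F$ near $S$ and smoothing, we may assume that $F_1=F$ outside a compact subset of $P\setminus S$.

Join $F$ to $F_1$ by a homotopy that has compact support in $P\setminus S$ and is transversal to zero. Its zero set is a compact surface

$$W\subset(P\setminus S)\times[0,1),$$

with a normal framing given by the derivative of the homotopy. Its boundary is the zero set of $F$, in the slice $t=0$, and projects diffeomorphically onto $Z$.

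**Step 3.** Since $\dim M=n\ge5$, a small perturbation of $W$ fixing its boundary makes the projection $W\to M$ an embedding. Carry the framing along with this perturbation. Let $K$ be the image, and let $\sigma$ be the $y$-coordinate of $W$. This proves (i) and (ii).

As $W$ is a graph over $K$, its normal bundle is isomorphic to $R\partial_y\oplus R\partial_t\oplus N$. Along $\partial W$, the coordinate $t$ increases into $W$. Hence, modulo $TW$ and $\partial_y$, the vector $\partial_t$ is a positive multiple of the outward normal of $Z$ in $K$.

After a positive rescaling and a choice of splitting, the framing is thus an isomorphism $R\partial_y\oplus R\oplus N\to R^n$ with two properties along $Z$. It sends $\partial_y$ to $\nu$, and it induces the derivative of $\xi^\top$ on the quotients. Since $S^{n-1}$ is $2$-connected, we can deform it, relative to $Z$, so that it sends $\partial_y$ to $\nu$ on all of $K$. The induced map on the quotients is $\psi$. $\square$

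**Lemma 8.** *Under the hypotheses of Lemma 7, some standard mapping satisfies (4).*

*Proof.* Assume $Z\ne\emptyset$. Extend $K$ slightly to an open surface $K^+$. Choose a smooth function $s:K^+\to(-1,1)$ with $K=\{s\le0\}$ and $Z=\{s=0\}$, whose outward derivative along $Z$ is one. Use coordinates $(k,\zeta)$, with $k\in K^+$ and $\zeta\in N_k$, on a small tubular neighborhood $U$ of $K^+$. Extend $\sigma$ and $\psi$ over $U$.

By (ii), after shrinking $U$ we can choose $\delta>0$ so small that

$$x-\sigma\nu(x)+\delta\psi(s',\zeta)\notin D\qquad\text{on }U,\text{ for all }|s'|\le3.\tag{7}$$

Define the local model

$$\xi_*=-\sigma\nu+\delta\psi(s(k),\zeta).$$

Its tangential component vanishes exactly on $Z$. We shall deform $\xi$ to $\xi_*$ near $K$ through mappings $\xi_\tau$ for which $x+\xi_\tau$ avoids $D$ and meets $L_x$ only at points of $Z$.

On a small compact tubular neighborhood $U_0$ of $Z$, take $\xi_\tau=(1-\tau)\xi+\tau\xi_*$. The two mappings agree on $Z$. By (iii), the normal derivative of $\xi_\tau^\top$ there is $1-\tau+\tau\delta$ times that of $\xi^\top$. So the required properties hold if $U_0$ is small. We may assume that $K^-=K\setminus\operatorname{int}U_0$ is a subsurface.

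The map $x+\xi_\tau$ is now prescribed on the boundary of the three-dimensional space $K^-\times[0,1]$, where it avoids $D\cup L_x$. By Lemma 5, $R^n\setminus D$ is $2$-connected, so the map extends with values outside $D$. The bundle $\mathcal T$ has rank $n-1>3$. A small perturbation of the tangential component, fixed on the boundary, therefore makes the extension avoid $L_x$ too.

By the Tietze theorem, $\xi_\tau$ extends from $(U_0\cup K)\times[0,1]$ to $U\times[0,1]$, with end values $\xi$ and $\xi_*$. By compactness of $K^-$, the required properties persist on a neighborhood of $K$. Take a cutoff $\rho$ supported in that neighborhood and equal to one on a smaller neighborhood $U_1$ of $K$. Replace $\xi(x,u)$ by $\xi_{\rho(x,u)}(x,u)$. The new mapping has the same set $Z$, and it equals $\xi_*$ on $U_1$.

Finally, choose $0\le\kappa\le2$ with compact support in $U_1$ and $\kappa=2$ on $K$. On $U_1$, replace $\xi_*$ by

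$$-\sigma\nu+\delta\psi(s(k)+\kappa,\zeta).$$

By (7), the curves still avoid $D$. The tangential component can vanish only where $\zeta=0$ and $s+\kappa=0$. But $s+\kappa>0$ on $K$, and $s>0$ on $K^+\setminus K$. Hence (4) holds everywhere, and smoothing completes the proof. $\square$

We can now state the main theorem.

**Theorem 9.** *Let $n\ge2$, $m=1$, and $l=0$, and assume $(R)$.*

(i) *A continuous mapping $\xi$ satisfying $(C_2)$ and $(C_4)$ exists if and only if $S^n\setminus\Omega$ is contractible.*

(ii) *If a continuous mapping satisfies $(C_2)$, $(C_3)$, and $(C_4)$, then $S^n\setminus\Omega$ is contractible, and both $\Omega(0)$ and $\Omega(1)$ are unlinked.*

(iii) *For $n=2$ and for $n\ge5$, the converse of* (ii) *holds.*

*In* (i) *and* (iii), *the mapping can be chosen smooth.*

*Proof.* Lemma 4 gives (ii) and the necessity in (i).

Suppose that $S^n\setminus\Omega$ is contractible. By $(R)$, the gradient flow gives an ambient isotopy from $\Omega(0)$ to $\Omega(1)$, so $S^n\setminus\Omega(1)$ is contractible too. For $D=\Omega(0)$ and $D=\Omega(1)$, choose a standard mapping $\xi_D$. For (i) use Lemma 5. For (iii) use Lemma 6 or Lemma 8.

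Let $\nu$ now be a smooth vector field equal to $\nabla g/\|\nabla g\|$ near $\{0\le g\le b\}$. Let $r_D$ be a tubular retraction onto $\partial D$, and let $\rho_D$ be a cutoff equal to one on $\partial D$. Choose the two supports disjoint, and use only one term if $b=0$. Put

$$\xi(x,u)=u\nu(x)+\sum_D\rho_D(x)\bigl[\xi_D(r_Dx,u)-u\nu(r_Dx)\bigr],$$

where the brackets are taken to be zero for $u\le0$.

This mapping is smooth and satisfies $(C_4)$. It satisfies $(C_2)$, since it equals $u\nu(x)$ for large $u$.

In case (iii), take the supports thin. By compactness, $u\nu(x)$ plus the relevant bracket is then never a nonpositive multiple of $\nu(x)$ for $u>0$. Convex combination with $u\nu(x)$ preserves this property. Hence $(C_3)$ holds for every $\mu$. $\square$

It remains to see which of the two obstructions matters for the algorithm. For $m=1$ and $l=0$, the last block of the homotopy in [1] fixes $\lambda=\lambda^{(0)}$ in the unit simplex. The other blocks are

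$$H(x,u,\mu)=\begin{pmatrix}(1-\mu)\nabla f(x)\lambda^{(0)}+(1-\mu)^2u\nabla g(x)+\xi(x,\mu(1-\mu)u)+\mu(x-x^{(0)})+\mu(1-\mu)\alpha\\ u\,(g(x)-\mu b)+\mu\beta\end{pmatrix}.\tag{8}$$

The next proof follows the probability-one argument of [1, 14], but it does not use $(C_3)$.

**Theorem 10.** *Let $n\ge2$, $m=1$, and $l=0$. Assume $(R)$, and let $S^n\setminus\Omega$ be contractible. Take a smooth $\xi$ from Theorem 9(i). Then, for almost all $(\alpha,\beta)\in R^n\times(0,\infty)$, the zero set of (8) contains a bounded $C^1$ curve starting at*

$$\bigl(x^{(0)},\ \beta/(b-g(x^{(0)})),\ 1\bigr),$$

*along which $\mu\to0$. The $x$-component of every limit point at $\mu=0$ is a KKT point of (1).*

*Proof.* Consider zeros with $u>0$ and $0<\mu\le1$. They satisfy $x\in\Omega^0(\mu)$. At $\mu=1$ the stated point is the only zero, and $\partial H/\partial(x,u)$ is nonsingular there. For $0<\mu<1$, the matrix $\partial H/\partial(\alpha,\beta)$ is nonsingular. By the parameterized Sard theorem, for almost all $(\alpha,\beta)$ the zeros form a $1$-manifold with exactly one boundary point.

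Suppose that $u_k\to\infty$ along zeros with $(x^k,\mu_k)\to(x,\mu)$. The second equation gives $g(x)=\mu b$. The first equation and $(C_2)$ show that $(1-\mu_k)^2u_k$ and $\mu_k(1-\mu_k)u_k$ are bounded. Their sum is $(1-\mu_k)u_k$, so $\mu=1$ and $(1-\mu_k)^2u_k\to0$. A subsequence now gives

$$x+\xi(x,t)=x^{(0)}\qquad\text{for some }t\ge0.$$

This contradicts $(C_4)$, because $x\in\partial\Omega(1)$ and $x^{(0)}\in\Omega^0(1)$. Hence $u$ is bounded.

For each $\mu_0>0$, the zeros with $\mu\ge\mu_0$ therefore form a compact set. The component of the boundary point is a half-open interval, so $\mu\to0$ along it. Passing to a limit in (8) gives (2). $\square$

## 3. Illustrative Examples

The examples are verified by proof, and no numerical experiments are reported. In each case we take a regular smooth defining function and a strictly feasible initial point.

**Example 1** (a ball excluded by $(C_3)$ in every dimension $n\ge2$). Write $q=(q',q_n)$. Remove from the unit sphere the hole $\{\|q'\|<1/4,\ q_n<0\}$. Place inside it the plate $\{q_n=0,\ \|q'\|\le3/4\}$, and join the rim of the plate to the equator by one radial segment.

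Let $\Omega$ be a thin smooth thickening of this set, chosen so that its boundary contains

$$Q=\{(x',1/100):\|x'\|\le1/2\},$$

with outward normal $e_n$ on $Q$. It consists of two thickened discs joined by a tube, so it is diffeomorphic to a ball. Its complement in $S^n$ is contractible, and Theorem 10 applies.

Suppose that $\xi$ satisfies $(C_2)$ and $(C_4)$, and write $\Phi=x+\xi(x,u)=(\Phi',\Phi_n)$. Choose $\bar u$ with $\|\Phi\|>1$ on $Q\times\{\bar u\}$. On $Q\times[0,\bar u]$, consider

$$\Psi_\tau(x,u)=\bigl(\tau\Phi'-x',\ \|\Phi\|-1\bigr),\qquad0\le\tau\le1.$$

The last component is negative at $u=0$ and positive at $u=\bar u$. Where it vanishes, $\Phi$ lies in the hole by $(C_4)$, so $\|\Phi'\|<1/4$. Thus $\Psi_\tau$ has no zero on the boundary.

The map $\Psi_0$ is linearly homotopic, without boundary zeros, to $(-x',2u/\bar u-1)$, which has degree $\pm1$. Hence $\Psi_1$ has a zero. There $\Phi'=x'$ and $\Phi_n<0$, so $\xi(x,u)$ is a negative multiple of $e_n$. This violates $(C_3)$.

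No choice of mapping or defining inequality therefore brings this ball under all the assumptions of [1]. Deleting $(C_3)$ strictly enlarges the class of sets covered.

**Example 2** (the two sides of one hypersurface; compare [10]). The presentation complex of

$$\langle a,c\mid a^5=c^3=(ac)^2\rangle$$

is acyclic and has a fundamental group of order $120$. Embed it in $R^n$, $n\ge5$, and let $\Omega$ be a smooth regular neighborhood. The complement $S^n\setminus\Omega$ is simply connected by general position and acyclic by Alexander duality, so it is contractible. Thus $(C_2)$ and $(C_4)$ can be met, and Theorem 10 applies, although $\Omega$ is not simply connected.

Now invert in a sphere centered at an interior point of $\Omega$. Let $\Omega'$ be the image of $S^n\setminus\operatorname{int}\Omega$. This is a compact contractible smooth domain whose complement in $S^n$ is not simply connected. By Theorem 9(i), it admits no mapping satisfying $(C_2)$ and $(C_4)$.

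## 4. Conclusions

For a feasible set given by one smooth inequality satisfying $(R)$, the coercivity and cone assumptions of [1] can be met exactly when the exterior of the set in $S^n$ is contractible. This is enough for the homotopy path to reach the KKT set. Positive independence adds a linking obstruction, and for $n\ne3,4$ it adds nothing else. With equality constraints, the published hypotheses have to be changed before they can hold at all.

Two cases remain open. For $n=3,4$, we do not know whether the necessary conditions of Theorem 9(ii) are sufficient, because the general position arguments in Lemmas 7 and 8 fail there. For feasible sets with corners, $(C_4)$ involves sums of several escaping curves, and we have not characterized the sets that admit them.
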